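# A DIRECT PROOF OF THE LEVY–ROCKAFELLAR SENSITIVITY THEOREM FOR GENERALIZED EQUATIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Levy and Rockafellar proved, in Banach spaces, that the solution mapping $(p,z)\mapsto x$ of the generalized equation $z-F(p,x)\in M(p,x)$ is proto-differentiable when $F$ is semi-differentiable and $M$ is proto-differentiable, both possibly relative to a constraint set. We prove their theorem and its derivative formula directly from the definitions. The proof is one reversible substitution, made along a fixed sequence of step sizes, and it needs no separate treatment of inner and outer limits. With $F$ semi-differentiable, the same argument gives the converse and the version for weak sequential convergence.

## 1. INTRODUCTION

First-order optimality conditions can often be written as generalized equations. Their sensitivity analysis then becomes the study of a multifunction (set-valued mapping) such as

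$$(1.1.1)\qquad G(p,z)=\{x \mid (p,x)\in C,\ \ z-F(p,x)\in M(p,x)\},$$

where $F$ is single-valued, $M$ is a multifunction, and the set $C$ constrains the parameter $p$ and the unknown $x$.

Robinson [1] and King and Rockafellar [2] obtained differential properties of solutions to generalized equations under regularity conditions. Rockafellar [3] introduced proto-derivatives. He showed that $G$ has one in finite dimensions when $F$ is differentiable and $M$ is the normal cone mapping of a polyhedral convex set. Levy and Rockafellar [4, Theorem 4.1] extended this to Banach spaces, assuming only that $F$ is semi-differentiable and $M$ is proto-differentiable, both relative to a product set $C$. Their proof introduces five auxiliary mappings and applies an inversion rule and, twice, a sum rule. The sum rule in turn rests on a description of inner set limits by arcs, taken from [3]. Related results appear in [5], [6] and [7].

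The shortest earlier argument known to us for the central step, the sum rule, is that of Friedlander, Goodwin and Hoheisel [8, Lemma 4], stated for smooth $F$ in finite dimensions. It is used in recent work such as [9, Proposition 3.6]. It avoids arcs, but still has two stages. The outer limit of the difference quotients is first identified by quoting a formula from [10, Exercise 10.43], which comprises two inclusions. A further argument then shows that each point of the outer limit belongs to the inner limit. To reach (1.1.1), one must also pass from the sum $F+M$ to the solution mapping.

The present paper replaces these steps with a single equivalence. Proto-differentiability says exactly that the limits of difference quotients taken along a sequence $t_n\downarrow0$ do not depend on that sequence. We therefore fix the sequence and show that the limits for $G$ and for $M$ determine each other by a rule in which the sequence does not appear. The existence of the proto-derivative, its formula and the converse all follow at once.

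The ingredients are known. Subtracting the difference quotient of $F$ is the calculation behind the sum rules in [3], [4] and [8]. Tangent sets attached to a fixed sequence of step sizes are used, at second order, by Bonnans and Shapiro [11, §3.2]. Our contribution is to arrange the proof so that this one calculation suffices.

Throughout, all spaces are real normed spaces, and convergence is in norm unless stated otherwise. Sections 2 and 3 contain only definitions and notation. Section 4 gives the theorem and its proof, which uses no outside result, and ends with two examples.

## 2. PROTO-DERIVATIVES OF MULTIFUNCTIONS

A *step sequence* is a sequence $\tau=(t_n)$ of positive numbers with $t_n\downarrow0$. Let $\{S_t\}_{t>0}$ be a family of sets. Its *inner limit* consists of the points that are, for every step sequence, the limit of some points $s_n\in S_{t_n}$. Its *outer limit* is defined in the same way, with "some step sequence" in place of "every step sequence".

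**Definition 2.1** ([3], [4]). A multifunction $\Gamma:\mathscr X\rightrightarrows\mathscr Y$ is *proto-differentiable at $x$ relative to $y\in\Gamma(x)$* if the sets

$$S_t=\frac{\operatorname{gph}\Gamma-(x,y)}{t}$$

have equal inner and outer limits. The common limit is the graph of the *proto-derivative* $\Gamma'_{x,y}$.

For $C\subseteq\mathscr X$, the restriction $\Gamma_C$ agrees with $\Gamma$ on $C$ and is empty-valued elsewhere. Proto-differentiability of $\Gamma$ *on* $C$ means proto-differentiability of $\Gamma_C$.

It is convenient to name the limits obtained from one step sequence.

**Definition 2.2.** For a step sequence $\tau=(t_n)$, let

$$\Gamma^\tau_{x,y}(\xi)=\{\eta\mid \text{there are } \xi_n\to\xi,\ \eta_n\to\eta \text{ with } y+t_n\eta_n\in\Gamma(x+t_n\xi_n)\text{ for all }n\}.$$

The inner and outer limits in Definition 2.1 are, by their definitions, the intersection and the union of the sets $\operatorname{gph}\Gamma^\tau_{x,y}$ over all $\tau$. These agree exactly when all the sets are equal. Thus Definition 2.1 reads:

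$$(2.2.1)\qquad \Gamma \text{ is proto-differentiable at } x \text{ relative to } y\iff \Gamma^\tau_{x,y}\text{ does not depend on }\tau,$$

and in that case $\Gamma'_{x,y}=\Gamma^\tau_{x,y}$.

## 3. SEMI-DIFFERENTIABILITY

Let $C$ be a subset of a normed space and let $\bar w\in C$. The *contingent cone* $T_C(\bar w)$ consists of the vectors $w$ for which there are sequences

$$(3.1.1)\qquad t_n\downarrow0,\quad w_n\to w,\quad\text{with }\ \bar w+t_nw_n\in C\ \text{ for all }n.$$

The following is [4, Definitions 3.1 and 3.2], written with sequences.

**Definition 3.1.** A mapping $F:C\to\mathscr Z$ is *semi-differentiable relative to $C$ at $\bar w$* if for each $w\in T_C(\bar w)$ there is a vector $D_CF_{\bar w}(w)$ such that

$$\frac{F(\bar w+t_nw_n)-F(\bar w)}{t_n}\to D_CF_{\bar w}(w)$$

for all sequences satisfying (3.1.1).

## 4. PROTO-DIFFERENTIABILITY OF THE SOLUTION MAPPING

**Theorem 4.1.** *Let $\mathscr P$, $\mathscr X$ and $\mathscr Z$ be normed spaces, let $C\subseteq\mathscr P\times\mathscr X$, and let $G$ be defined by (1.1.1) for a mapping $F:C\to\mathscr Z$ and a multifunction $M:\mathscr P\times\mathscr X\rightrightarrows\mathscr Z$. Let $\bar x\in G(\bar p,\bar z)$, put $\bar u=\bar z-F(\bar p,\bar x)$, and assume that $F$ is semi-differentiable relative to $C$ at $(\bar p,\bar x)$.*

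*Then $G$ is proto-differentiable at $(\bar p,\bar z)$ relative to $\bar x$ if and only if $M_C$ is proto-differentiable at $(\bar p,\bar x)$ relative to $\bar u$. In that case,*

$$(4.1.1)\qquad G'_{(\bar p,\bar z),\bar x}(p,z)=\bigl\{x \bigm| (p,x)\in T_C(\bar p,\bar x),\ \ z-D_CF_{(\bar p,\bar x)}(p,x)\in (M_C)'_{(\bar p,\bar x),\bar u}(p,x)\bigr\}.$$

*Proof.* Write $\bar w=(\bar p,\bar x)$ and $w=(p,x)$, and omit the base points from the notation for derivatives. Fix a step sequence $\tau=(t_n)$. We claim that

$$(4.1.2)\qquad x\in G^\tau(p,z)\iff w\in T_C(\bar w)\ \text{ and }\ z-D_CF(w)\in (M_C)^\tau(w).$$

By Definition 2.2, each side calls for a sequence $w_n=(p_n,x_n)\to w$ with $\bar w+t_nw_n\in C$. Given any such sequence, we have $w\in T_C(\bar w)$ and

$$d_n:=\frac{F(\bar w+t_nw_n)-F(\bar w)}{t_n}\to D_CF(w).$$

The substitution $u_n=z_n-d_n$ therefore matches the sequences $z_n\to z$ bijectively with the sequences $u_n\to z-D_CF(w)$. It also gives $\bar z+t_nz_n-F(\bar w+t_nw_n)=\bar u+t_nu_n$, so that

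$$\bar x+t_nx_n\in G(\bar p+t_np_n,\ \bar z+t_nz_n)\iff \bar u+t_nu_n\in M_C(\bar w+t_nw_n).$$

This proves (4.1.2).

Since $(M_C)^\tau$ is empty-valued outside $T_C(\bar w)$, the equivalence (4.1.2) determines each of $G^\tau$ and $(M_C)^\tau$ from the other, by a rule that does not involve $\tau$. Hence one is independent of $\tau$ exactly when the other is. By (2.2.1) this is the first assertion, and (4.1.2) is then (4.1.1). $\square$

To recover [4, Theorem 4.1], take Banach spaces and $C=C_{\mathscr P}\times C_{\mathscr X}$. Our $G$ is then the restricted mapping $G_{C_{\mathscr P}\times\mathscr Z}$ of that paper, and the theorem there is the "if" part together with (4.1.1). The condition $(p,x)\in T_C(\bar p,\bar x)$ is left implicit in [4]. It only records where $D_CF$ is defined, since $(M_C)'$ is empty-valued elsewhere. The condition also implies $x\in T_{C_{\mathscr X}}(\bar x)$, which gives the refined formula noted after the theorem in [4].

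Levy and Rockafellar remark that their theorem remains true for weak convergence. The proof above uses only that limits of sequences are unique, are taken coordinatewise in products, and respect sums and differences. It therefore applies verbatim when every convergent sequence of vectors in §§2 and 3, including those defining the contingent cone, is understood to converge weakly.

Our first example has a restricted parameter, a nondifferentiable $F$, and a multifunction $M$ that depends on the parameter.

**Example 4.2.** Let all three spaces be $\mathbb R$, let all base points be $0$, and put

$$C=[0,\infty)\times\mathbb R,\qquad F(p,x)=\sqrt{p^2+x^2}+p^{3/2},\qquad M(p,x)=N_{[p,\infty)}(x).$$

The normal cone $N_{[p,\infty)}(x)$ is $\{0\}$ for $x>p$, is $(-\infty,0]$ for $x=p$, and is empty for $x<p$. The graph of $M_C$ is a closed cone, so $M_C$ is its own proto-derivative. Also $D_CF(p,x)=\sqrt{p^2+x^2}$. By Theorem 4.1, $G$ is proto-differentiable. Its proto-derivative is empty for $p<0$, and for $p\ge0$ it is

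$$G'(p,z)=\begin{cases}\{p\}, & z\le\sqrt2\,p,\\ \{\sqrt{z^2-p^2}\}, & z>\sqrt2\,p.\end{cases}$$

The proof of Theorem 4.1 needs $d_n$ to converge along whichever sequence $w_n$ is supplied by $M$ or by $G$. The second example shows that proto-differentiability of $F$ would not be enough.

**Example 4.3.** Omit the parameter $p$, let $C=\mathscr X=\mathscr Z=\mathbb R$, and let all base points be $0$. Let $F$ equal $0$ on the rationals and $1$ on the irrationals. Put $E=\{0\}\cup\{2^{-k}\mid k\ge1\}$. Let $M(x)=\{0\}$ if $x$ is irrational or belongs to $E$, and let $M(x)=\varnothing$ otherwise.

Near the origin, the graphs of $F$ and $M$ are dense subsets of the horizontal axis, so both mappings are proto-differentiable there. The graph of $G$, however, coincides with $\{0\}\times E$ near the origin. Consequently $1\in G^\tau(0)$ for $t_n=2^{-n}$, whereas $1\notin G^\tau(0)$ for $t_n=\tfrac23\,2^{-n}$. By (2.2.1), $G$ is not proto-differentiable at $0$ relative to $0$.

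## REFERENCES

1. S. M. Robinson, *An implicit-function theorem for a class of nonsmooth functions*, Math. Oper. Res. **16** (1991), 292–309.

2. A. J. King and R. T. Rockafellar, *Sensitivity analysis for nonsmooth generalized equations*, Math. Programming **55** (1992), 193–212.

3. R. T. Rockafellar, *Proto-differentiability of set-valued mappings and its applications in optimization*, Ann. Inst. H. Poincaré Anal. Non Linéaire **6** (1989), suppl., 449–482.

4. A. B. Levy and R. T. Rockafellar, *Sensitivity analysis of solutions to generalized equations*, Trans. Amer. Math. Soc. **345** (1994), 661–671.

5. A. B. Levy and R. T. Rockafellar, *Variational conditions and the proto-differentiation of partial subgradient mappings*, Nonlinear Anal. **26** (1996), 1951–1964.

6. A. B. Levy, *Implicit multifunction theorems for the sensitivity analysis of variational conditions*, Math. Programming **74** (1996), 333–350.

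7. S. Adly and L. Bourdin, *Sensitivity analysis of variational inequalities via twice epi-differentiability and proto-differentiability of the proximity operator*, SIAM J. Optim. **28** (2018), 1699–1725; arXiv:1707.08512.

8. M. P. Friedlander, A. Goodwin and T. Hoheisel, *From perspective maps to epigraphical projections*, Math. Oper. Res. **48** (2023); arXiv:2102.06809.

9. L. Smulansky, T. Hoheisel and T. T. A. Nghia, *Stability results for regularized least-squares problems via generalized Hessian expressions and monotone generalized equations*, preprint, 2026, arXiv:2606.00526.

10. R. T. Rockafellar and R. J-B Wets, *Variational Analysis*, Springer-Verlag, Berlin, 1998.

11. J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer-Verlag, New York, 2000.
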